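# Risk Bounds for VC Classes along a Lévy Path at Arbitrary Sampling Times

Claude

*Autonomous unpublished manuscript*

## Abstract

A sample taken from one path of a Lévy process is in general neither stationary nor mixing. We ask at which times the path can be observed so that the Vapnik–Chervonenkis (VC) theorem still holds, with the empirical risk centred at the conditional risk. The answer is governed by one number, the depth $D$ of the sampling times. For every Lévy process and every class of VC dimension $d$, the risk error from $N$ samples is at most of order $\sqrt{d/N}+dD/N$, up to logarithmic factors in the second term only. Both terms are necessary. No moment, density or recurrence condition is needed. Consequently, equally spaced samples attain the i.i.d. rate, and uniform convergence holds for all Lévy processes and all VC classes if and only if $D=o(N)$.

## 1 Introduction

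For independent and identically distributed (i.i.d.) samples, empirical risks converge uniformly over a class of VC dimension $d$ at the rate $\sqrt{d/N}$ (Vapnik and Chervonenkis, 1971; van der Vaart and Wellner, 1996). This fact underlies the basic risk bounds of the PAC-learning framework.

Several extensions to dependent samples are known. Yu (1994) and Mohri and Rostamizadeh (2008) treated stationary mixing sequences. Adams and Nobel (2010) proved convergence, without a rate, for stationary ergodic sequences. Wang and Chan (2014) obtained uniform martingale bounds that apply to recurrent Markov chains.

For arbitrary adapted sequences, Rakhlin *et al.* (2015) showed that uniform convergence to conditional means is characterized by sequential dimensions. These are infinite already for half-lines. The VC dimension becomes useful again when the conditional laws are controlled by a reference measure (Haghtalab *et al.*, 2021; Mineiro and Howard, 2023; Block *et al.*, 2024; Blanchard *et al.*, 2026). The resulting bounds depend on the quality of that control, so they are not uniform over the processes studied here.

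**Definition 1.1** *A Lévy process $(Z_t)_{t\ge0}$ in $\mathbb R^K$ is a process with càdlàg paths, $Z_0=0$, and stationary independent increments.*

We use the learning model of Zhang and Tao (2010); see also Zhang and Tao (2013). The input–output pair $Z_t=(\mathbf x_t,\mathbf y_t)$ is an unknown Lévy process, observed at times $0=t_0<t_1<\dots<t_N$. For $f$ in a class $\mathcal F$ of loss functions, the empirical risk is
$$\mathrm E_Nf=\frac1N\sum_{n=1}^Nf(Z_{t_n}).$$

Zhang and Tao (2010) compare $\mathrm E_Nf$ with the marginal risk $\mathrm Ef(Z_t)$. This difference need not vanish even for a single function. If $t_n\to t$ and $f$ is continuous, then $\mathrm E_Nf$ tends to the random variable $f(Z_t)$. For Brownian motion at integer times and $f=\mathbf 1_{(0,\infty)}$, every marginal risk equals $1/2$, while $\mathrm E_Nf$ has an arcsine limit law. We therefore use the conditional risk of Rakhlin *et al.* (2015), and define the risk error $\Phi_N$ by
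$$\overline{\mathrm E}_Nf=\frac1N\sum_{n=1}^N\mathrm E\big[f(Z_{t_n})\mid Z_{t_{n-1}}\big],\qquad \Phi_N=\sup_{f\in\mathcal F}\big|\mathrm E_Nf-\overline{\mathrm E}_Nf\big|.$$
Thus $\overline{\mathrm E}_Nf$ is the expected loss when a randomly chosen step of the observed path is run again with a fresh increment.

The model leaves the sampling times free, which suggests our question: *for which sampling times does a finite VC dimension make $\Phi_N$ small for every Lévy process, and how small?* With $\Delta_n=t_n-t_{n-1}$, define the *depth*
$$D=\max_{1\le k\le N}\ \sum_{n=1}^k\frac{\Delta_n}{t_k-t_{n-1}}\in[1,N].\tag{1}$$
It measures the number of time scales on which the samples approach one instant from the left. For fixed $d$ and every choice of times, we show that the worst-case risk error is of order $N^{-1/2}+D/N$, up to logarithms in the second term. To our knowledge, no distribution-free bound tending to zero was previously available, even for half-lines at equally spaced times.

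The main idea is that the later increments of the path can serve as a ghost sample for the earlier ones. We combine it with classical devices: symmetrization by swapping (Vapnik and Chervonenkis, 1971), exchangeability of increments (Kallenberg, 1973), averaging over permutations (Hoeffding, 1963), colouring of dependent terms (Janson, 2004), and the carré du champ identity (Bakry *et al.*, 2014).

Section 2 collects the properties of Lévy processes that we need. Section 3 states the results, Section 4 proves them, and Section 5 concludes.

## 2 Lévy Processes

The first property follows from the definition and the commutativity of addition.

**Lemma 2.1** *Cut a time window into pieces of equal duration, permute the corresponding pieces of the path by a fixed permutation, and join them again. The new process has the law of $Z$ and agrees with $Z$ outside the interior of the window. The same holds for several disjoint windows at once.*

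A *block* is a set of indices $B=(i,j]=\{i+1,\dots,j\}$. Its duration is $T_B=t_j-t_i$, and its *end values* are $Z_{t_i}$ and $Z_{t_j}$. We use the Markov property in the following form. Given the end values of a family of disjoint blocks, the paths inside the blocks are independent, and the law of each depends only on its own end values. Hence conditional expectations taken inside different blocks, each given at least its end values, can be regarded as taken with respect to one common σ-field.

The depth limits the overlap of blocks that are stretched into the future.

**Lemma 2.2** *For $r\ge1$, any family of disjoint blocks $B=(i,j]$ splits into at most $2rD$ groups, in each of which the intervals $[t_i,t_i+rT_B)$ are disjoint.*

**Proof.** An earlier block $B=(i,j]$ conflicts with $(i',j']$ only if $t_{i'}-t_i<rT_B$. In that case its indices contribute more than $1/r$ to the sum in (1) with $k=i'$. So each block has fewer than $rD$ earlier conflicts, and greedy colouring uses at most $rD+1$ colours. □

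For $n\in B=(i,j]$, put $\rho_n=\Delta_n/(t_j-t_{n-1})$. Comparison with an integral gives
$$\sum_{n\in B}\rho_n\le1+\log(T_B/\Delta_j).\tag{2}$$

**Definition 2.3** *The block $B=(i,j]$ is good if $\Delta_j\ge T_B/(2N)$.*

Singletons are good, and so is every final segment of a good block.

## 3 Main Results

We make two assumptions.

(A1) The sampling times are deterministic.

(A2) $\mathcal F$ is a countable class of Borel functions $\mathbb R^K\to[0,1]$ whose subgraphs have VC dimension at most $d$, where $d\ge1$.

**Remark.** Times that are independent of $Z$ are covered by conditioning. For indicator functions, (A2) refers to the usual VC dimension. Nothing is assumed about the generating triplet of $Z$ or about $K$.

Throughout, $c$ and $C$ are positive absolute constants, $\ell=\log_2(2N)$, and $\|\cdot\|_v$ is the $L^v$ norm for a number $v\ge\max\{d,2\}$. For $B=(i,j]$, let
$$\xi_n(f)=f(Z_{t_n})-\mathrm E[f(Z_{t_n})\mid Z_{t_{n-1}}],\qquad M_B=\sum_{n\in B}\xi_n,\qquad W_B=\mathrm E[M_B\mid Z_{t_i},Z_{t_j}].$$

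### 3.1 Risk Bounds

The martingale $M_B(f)$ can have size $\sqrt{|B|}$. The key lemma says that the end values of a good block reveal very little of it, simultaneously for all $f$.

**Lemma 3.1** *Under (A1)–(A2), there is $\lambda=C\ell^6\ge1$ such that every family of disjoint good blocks satisfies*
$$\Big\|\sup_{f\in\mathcal F}\sum_B\big(|W_B(f)|-\lambda\big)_+\Big\|_v\le\lambda vD.$$

This leads to the main theorem.

**Theorem 3.2** *Under (A1)–(A2), every Lévy process satisfies*
$$\|\Phi_N\|_v\le C\sqrt{\frac vN}+C\,\frac{vD}{N}\,\ell^{20}\tag{3}$$
*and*
$$\|\Phi_N\|_v\le C\sqrt{\frac{vD}{N}}\,\log\frac{eN}{D}.\tag{4}$$
*In particular, for $\delta\in(0,1)$ and $v=d+\log(e/\delta)$, both bounds hold for $\Phi_N$ itself with probability at least $1-\delta$.*

An empirical risk minimizer has conditional risk within $2\Phi_N$ of the best in the class, so the theorem is a PAC guarantee. The next result shows that both terms of (3) are needed, already for processes without Gaussian components. Let $\Gamma$ be the standard Cauchy process.

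**Theorem 3.3**

*(i) For all sampling times, the process $Z_t=\Gamma_t+t$ and the class of half-lines $(-\infty,\theta]$, $\theta\in\mathbb Q$, satisfy $\mathrm E\Phi_N\ge D/(4N)$.*

*(ii) For all sampling times and all $d\le N$, some Lévy process and some class of VC dimension $d$ satisfy $\mathrm E\Phi_N\ge c\sqrt{d/N}$.*

*(iii) For every integer $L$ with $\log(2N)\le L\le N/d$, there are sampling times with $L/2\le D\le2L$, a Lévy process and a class of VC dimension $d$ such that $\mathrm E\Phi_N\ge dD/(16N)$.*

### 3.2 Convergence Analysis

The depth is usually small. By (2),
$$D\le1+\log\big(t_N/\min_n\Delta_n\big).\tag{5}$$
If the gaps are nondecreasing, the $n$-th term of (1) is at most $1/(k-n+1)$, so $D\le1+\log N$. Theorem 3.2 then gives the following.

**Corollary 3.4** *Suppose that the gaps are equal, or merely nondecreasing, and let $v=d+\log(e/\delta)$. With probability at least $1-\delta$, we have $\Phi_N\le C\ell^{3/2}\sqrt{v/N}$. If $N\ge v\ell^{42}$, this improves to the optimal i.i.d. rate*
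$$\Phi_N\le C\sqrt{\frac{d+\log(e/\delta)}{N}}.$$

Combining (4), Theorem 3.3(i) and the bound $\Phi_N\le1$ gives an exact criterion for convergence.

**Theorem 3.5** *For each $N$, let $N$ sampling times of depth $D_N$ be given. The following are equivalent.*

*(i) $D_N=o(N)$.*

*(ii) For each $d$, $\mathrm E\Phi_N\to0$ uniformly over all Lévy processes and all classes satisfying (A2).*

*(iii) $\Phi_N\to0$ in probability for the process $\Gamma_t+t$ and the class of half-lines.*

For example, take $t_n=1-\exp(-n^\gamma)$ with $0<\gamma\le1$. The $n$-th term of (1) is at least $(n^\gamma-(n-1)^\gamma)/2$, so by (5) the depth is of order $N^\gamma$. For fixed $d$, the worst-case error is of order $N^{-1/2}$ when $\gamma<1/2$. It is of order $N^{\gamma-1}$, up to logarithms, when $1/2\le\gamma<1$. It does not tend to zero when $\gamma=1$. The direction of time matters: the times $t_n=2^n$, $n\ge1$, have $D\le2$.

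## 4 Proofs of Lemmas and Theorems

Write $X^*=\sup_f|X(f)|$. We use two standard facts (van der Vaart and Wellner, 1996, Sections 2.6 and 2.14).

(F1) For every probability measure $Q$ and $0<\epsilon\le1$, the class $\mathcal F$ has an $\epsilon$-net in $L^2(Q)$ of size at most $(e/\epsilon)^{Cd}$.

(F2) If $X(f)=\sum_{a\le n}\varepsilon_af(x_a)$ with fixed points $x_a$ and independent fair signs, then $\|X^*\|_v\le C\sqrt{vn}$. The same holds for $X(f)=\sum_{a\le n}(f(X_a)-\mathrm Ef(X_a))$ with i.i.d. $X_a$.

Call $y:\mathcal F\to\mathbb R$ *$A$-regular* if $|y(f)-y(g)|\le\int|f-g|\,dQ$ for some measure $Q$ of mass at most $A$, where $A\ge1$. Given $n$ such functions, (F1) provides a subset of $\mathcal F$ of log-cardinality at most $Cd\log(enA/\epsilon)$ that approximates every $f$ with total error $\sum_a|y_a(f)-y_a(g)|\le\epsilon$. For each outcome, $\xi_n$ and its conditional expectations are $2$-regular.

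### 4.1 Proof of Lemma 3.1

Fix a family of disjoint blocks. For a family $X=(X_B(f))$ of random functions, define
$$[\![X]\!]=\inf\Big\{\lambda>0:\ \Big\|\sup_f\sum_B(|X_B(f)|-\lambda)_+\Big\|_v\le\lambda vD\Big\}.$$
We must show that $[\![W]\!]\le C\ell^6$ when the blocks are good.

The functional $[\![\cdot]\!]$ is homogeneous, monotone in $|X|$ and countably subadditive, and $[\![1]\!]\le1$. It depends only on the joint law of $X$. By Jensen's inequality, conditioning on a common σ-field does not increase it. The inequality $2\sqrt{xy}\le ax+y/a$ gives $[\![\sqrt{|XY|}]\!]\le\sqrt{[\![X]\!][\![Y]\!]}$.

We also need a selection rule. If $\alpha_n>0$ and $\sum_{n\in B}\alpha_n\le\alpha$ for every $B$, then
$$\Big[\!\!\Big[\sum_{n\in B}\alpha_nx_n\Big]\!\!\Big]\le\alpha\max_{(n_B)}[\![x_{n_B}]\!],\tag{6}$$
where the maximum is over all choices of one index per block. To see this, choose $n_B$ at random with probability proportional to $\alpha_n$ and use convexity.

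The first lemma is a Bernstein inequality for all blocks at once.

**Lemma 4.1** *For each $B=(i,j]$, take $s\ge t_i$, $\tau>0$ and an integer $1\le l\le2\ell^2N$ with $s+l\tau\le t_j$, all depending on $B$. Let $X_1,X_2,\dots$ be the successive increments of duration $\tau$ after time $s$, and let $\mu$ be their law. Let $u=u_B^f:\mathbb R^K\to[-1,1]$ be determined by the path on $[t_i,s]$, with $f\mapsto u_B^f(x)$ being $2\ell$-regular for each $x$. Put*
$$S=\sum_{a\le l}\big(u(X_a)-\mu u\big),\qquad V=l\,\mu(u^2).$$
*Then $|S|\le\eta\,(1+\sqrt V+\eta)$ for a family $\eta=(\eta_B(f))\ge0$ with $[\![\eta^2]\!]\le C\ell^3$.*

**Proof of Lemma 4.1.** For $r=1,2,4,\dots$, set
$$A_r=\frac1r\sum_{a\le rl}u(X_a),\qquad V_r=\frac1r\sum_{a\le rl}u(X_a)^2,\qquad\chi_r=\frac{(A_r-A_{2r})^2+(V_r-V_{2r})^2}{1+V_{2r}},$$
and let $\eta=\sum_r\sqrt{\chi_r}$. Almost surely $A_r\to l\mu u$ and $V_r\to V$. Since $|\sqrt{1+V_r}-\sqrt{1+V_{2r}}|\le\sqrt{\chi_r}$, we have $\sqrt{1+V_r}\le\sqrt{1+V}+\eta$ for all $r$. Summing $|A_r-A_{2r}|\le\sqrt{\chi_r(1+V_{2r})}$ gives the bound on $|S|$.

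Fix $r$, and take one of the groups given by Lemma 2.2 with stretch factor $2r$. In each of its blocks, and for each $a\le rl$, swap the pieces of path that carry $X_a$ and $X_{a+rl}$, independently with probability $1/2$. By Lemma 2.1, this preserves the law of $Z$ and changes none of the functions $u$ in the group. It also leaves $V_{2r}$ unchanged.

Condition on the path before swapping. The variables $r\chi_r$ are then independent across the group. Each has the form $R_1^2+R_2^2$, where $R_1$ and $R_2$ are Rademacher sums of variance at most one. Hence $\mathrm Ee^{r\chi_r/8}\le\sqrt2$, and for each $f$,
$$\mathrm E\exp\Big(\frac18\sum_{B\in\text{group}}(r\chi_r-8\ell)_+\Big)\le(1+\sqrt2e^{-\ell})^N\le e.$$

For every choice of swaps, this sum is a Lipschitz function of the numbers $u(X_a)$, $a\le2rl$, with a constant polynomial in $2rN$. So one subset of $\mathcal F$, independent of the swaps and of log-cardinality $Cv\log(2rN)$, approximates it within $1$. A union bound shows that its supremum over $f$ has $L^v$ norm at most $Cv\log(2rN)$.

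There are at most $\min\{4rD,N\}$ groups. Adding them and dividing by $r$ gives
$$[\![\chi_r]\!]\le C\log(2rN)\min\{1,N/r\}.$$
Finally, $[\![\eta^2]\!]\le\big(\sum_r[\![\chi_r]\!]^{1/2}\big)^2\le C\ell^3$. □

In a block $B=(i,j]$, define the bridge filtration $\mathcal H_n=\sigma(Z_{t_i},\dots,Z_{t_n},Z_{t_j})$ for $i\le n\le j$, and put
$$b_n=\mathrm E[\xi_n\mid\mathcal H_{n-1}],\qquad w_n=\mathrm E[\xi_n\mid\mathcal H_i].$$
Thus $W_B=\sum_{n\in B}w_n$.

**Lemma 4.2** *In any block, $\|w_n^*\|_v\le\|b_n^*\|_v\le C\sqrt{v\rho_n}$. For disjoint good blocks, $[\![\sum_{n\in B}b_n^2]\!]\le C\ell^4$.*

**Proof of Lemma 4.2.** Form $S$ as in Lemma 4.1, with $s=t_{n-1}$, $\tau=\Delta_n$, $u(x)=f(Z_s+x)$ and $l\le1/\rho_n$. Lemma 2.1 gives $b_n=\mathrm E[S/l\mid\mathcal H_{n-1}]$. The first claim follows from (F2) with $l=\lfloor1/\rho_n\rfloor$.

For the second, take $l=l_n=\min\{N,\lfloor1/\rho_n\rfloor\}$. Since $|S|\le l$ and $V\le l$, Lemma 4.1 gives $S^2/l\le9\eta^2$, as one sees by separating the cases $\eta\le\sqrt l$ and $\eta>\sqrt l$. Thus $[\![l_nb_n^2]\!]\le C\ell^3$ for any choice of one index per block. By (2), $\sum_{n\in B}1/l_n\le C\ell$. Now apply (6). □

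The bound $\sqrt{\rho_n}$ is too weak to be summed. The next lemma replaces it by roughly $\rho_n$, away from the start of the block. Let $J$ be the integer with $\ell\le2^J<2\ell$, and set
$$k_n=\Big\lfloor\min\Big\{N,\ \frac{t_n-t_i}{\Delta_n},\ \frac1{4^J\rho_n}\Big\}\Big\rfloor.$$

**Lemma 4.3** *For any choice of one index $n$ per block, $[\![k_nw_n]\!]\le C\ell^3$.*

**Proof of Lemma 4.3.** Discard the blocks with $k_n=0$. In each remaining block, write $k=k_n$ and $s=t_n-k\Delta_n$. Let $X_1,X_2,\dots$ be the increments of duration $\Delta_n$ after time $s$, with law $\mu$. The first $4^Jk$ of them lie in $[t_i,t_j]$.

Let $h$ be a symmetric kernel of $q\le l$ variables. Denote by $U_lh$ the average of $h(X_I)$ over the $q$-subsets $I$ of $\{1,\dots,l\}$, and by $\mu h$ the kernel obtained by integrating out one variable. Put
$$R_lh=q\,\big(U_lh-U_l(\mu h)\big).$$
For $h_0(x_1,\dots,x_k)=f(Z_s+x_1+\dots+x_k)$, we have $\xi_n=h_0(X_1,\dots,X_k)-\mu h_0(X_1,\dots,X_{k-1})$. Averaging over permutations with Lemma 2.1 gives
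$$kw_n=\mathrm E[R_{4^Jk}h_0\mid\mathcal H_i].\tag{7}$$
We bound the right side by a recursion that halves the sample and doubles the degree.

*Two derived kernels.* Let $h$ take values in $[0,1]$, and let $2q\le l$. Choose independent uniform $q$-subsets $I,I'$ of $\{1,\dots,l\}$, and then a uniform $2q$-subset $\Sigma$ containing both. Averaging over the indices only, define symmetric kernels of degree $2q$ by
$$h'(x_\Sigma)=\mathrm E[h(x_I)\mid\Sigma],\qquad h''(x_\Sigma)=\mathrm E[h(x_I)h(x_{I'})\mid\Sigma].$$
With $G=U_lh$, we have $G=U_lh'$ and $G^2=U_lh''$. Both kernels take values in $[0,1]$. They are $2A$-regular in $f$ if $h$ is $A$-regular.

*A variance identity.* Let the superscript $a\to y$ denote replacement of $X_a$ by $y$. For every kernel $g$,
$$R_lg=\sum_{a\le l}\int\big(U_lg-(U_lg)^{a\to y}\big)\,\mu(dy).$$
Expanding the square therefore gives
$$\sum_{a\le l}\int(G^{a\to y}-G)^2\,\mu(dy)=2G\,R_lh'-R_lh''.$$
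Let $u(y)=U_l[h(\cdot,y)]-G$. Then $q\,u(y)=\sum_{a\le l}(G^{a\to y}-G)$. By Cauchy–Schwarz, $V=l\mu(u^2)$ satisfies
$$(q/l)^2\,V\le2|R_lh'|+|R_lh''|.\tag{8}$$

*The recursion.* Put $S=\sum_{a=l+1}^{2l}(u(X_a)-\mu u)$. The average of $(q/l)S$ over all permutations of $X_1,\dots,X_{2l}$ is $R_{2l}h$. By Lemma 2.1, applied in all blocks at once, $[\![R_{2l}h]\!]\le[\![(q/l)S]\!]$.

Call $h_0$ the kernel of level $0$. A kernel of level $p$ has degree $2^pk$ and is evaluated on $l_p=2^{2J-p}k$ increments. For $p<J$, its two derived kernels, formed with $l=l_{p+1}$, have level $p+1$. The condition $2q\le l$ holds at each of these steps. Let $a_p$ be the largest value of $[\![R_{l_p}h]\!]$ over the $2^p$ sequences of derivations, the same sequence being used in every block.

At levels $p<J$, the function $u$ is $2^{p+1}$-regular, with $2^{p+1}\le2\ell$, and $l\le2\ell^2N$. So Lemma 4.1 applies with starting time $s+l\Delta_n$. Together with (8), it gives
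$$a_p\le\gamma+\sqrt{\gamma a_{p+1}},\qquad\text{where }\gamma=C\ell^3\ge1.$$
Hence $x_p=\max\{1,a_p/(4\gamma)\}$ satisfies $x_p\le\sqrt{x_{p+1}}$. Trivially $a_J\le2^JN\le4^\ell$, so $x_0\le4^{\ell/2^J}\le4$. Thus $a_0\le16\gamma$, and (7) completes the proof. □

**Proof of Lemma 3.1.** Call $n\in B=(i,j]$ *early* if $t_n-t_i\le T_B/(2N^2)$. Then $\rho_n\le N^{-2}$. By Lemma 4.2, the sum of $w_n^*$ over all early indices has $L^v$ norm at most $C\sqrt v$. These indices therefore contribute at most $C$ to $[\![W]\!]$.

Over the other indices of a good block, comparison with an integral gives $\sum\Delta_n/(t_n-t_i)\le1+\log(2N^2)$. With (2), this yields
$$\sum\frac1{k_n+1}\le\sum\Big(\frac1N+\frac{\Delta_n}{t_n-t_i}+4\ell^2\rho_n\Big)\le C\ell^3.$$
Since $|w_n|\le1$, Lemma 4.3 gives $[\![(k_n+1)w_n]\!]\le C\ell^3$. By (6), $[\![W]\!]\le C\ell^6$. □

### 4.2 Proof of Theorem 3.2

We need a maximal inequality of a familiar type (cf. Giné and Koltchinskii, 2006).

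**Lemma 4.4** *Let $Y_1,\dots,Y_n$ be independent random functions on $\mathcal F$, bounded in absolute value by $\beta\ge1$. Suppose that for each outcome some subset of $\mathcal F$ of size at most $e^H$, where $H\ge v$, approximates every $f$ with total error at most $1$. If $\sigma^2=\sup_f\sum_a\operatorname{Var}Y_a(f)$, then*
$$\Big\|\Big(\sum_a(Y_a-\mathrm EY_a)\Big)^*\Big\|_v\le C(\sigma\sqrt H+\beta H).$$

**Proof of Lemma 4.4.** We may centre the $Y_a$. Let $\nu=\|(\sum_aY_a^2)^*\|_v$. Symmetrization, Hoeffding's inequality and a union bound show that the left side is at most $C(1+\sqrt{H\nu})$. The same argument for the squares gives $\nu\le\sigma^2+C\beta(1+\sqrt{H\nu})$. Hence $\nu\le C(\sigma^2+\beta^2H)$, and the claim follows. □

Write $M=M_{(0,N]}$, so that $M^*=N\Phi_N$.

**Proof of (4).** Let $X_{n,1},X_{n,2},\dots$ be the increments of duration $\Delta_n$ after $t_{n-1}$, and put
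$$A_{n,r}=\frac1r\sum_{a\le r}f(Z_{t_{n-1}}+X_{n,a}).$$
Then $A_{n,1}=f(Z_{t_n})$. Apply Lemma 2.2 to the singleton blocks with stretch factor $2r$. Within one group $I$, swapping $X_{n,a}$ and $X_{n,a+r}$ changes none of the points $Z_{t_{n-1}}$, $n\in I$. So independent signs can be inserted in $\sum_{n\in I}(A_{n,r}-A_{n,2r})$, and (F2) bounds its supremum in $L^v$ by $C\sqrt{v|I|/r}$. The sum over at most $4rD$ groups is at most $C\sqrt{vND}$.

Add these bounds for $r=1,2,4,\dots$, stopping at the first $r\ge N/D$. For that $r$, (F2) applied given $Z_{t_{n-1}}$ bounds the supremum of $|A_{n,r}-\mathrm E[f(Z_{t_n})\mid Z_{t_{n-1}}]|$ in $L^v$ by $C\sqrt{vD/N}$. Summing over $n$ proves (4). □

**Proof of (3).** Appending the time $t_{N+1}=2t_N$ changes $M^*$ by at most $1$ and at most doubles $D$. We may therefore assume that $(0,N]$ is good. Put $m=\lceil D\ell^{19}\rceil$. It suffices to show that
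$$\|M^*\|_v\le C(\sqrt{vN}+v\ell m).$$
This is trivial if $m\ge N$, so let $m<N$.

*Step 1: a partition into short good blocks.* Let $B=(i,j]$ be good with $|B|>m$, and let $z=\lfloor(i+j)/2\rfloor$. Set $n_0=i$. While $n_{r-1}<z$, let $n_r$ be the largest $n\in(n_{r-1},z]$ such that $(n_{r-1},n]$ is good. By maximality, every gap with index in $(n_r,z]$ is smaller than $(t_z-t_{n_{r-1}})/(2N)$. Hence
$$t_z-t_{n_r}\le\tfrac12(t_z-t_{n_{r-1}}).\tag{9}$$
So the indices in $B_r=(n_{r-1},n_r]$ contribute at least $1/2$ to the sum in (1) with $k=z$. The procedure therefore reaches $n_L=z$ with $L\le2D$. Put $n_{L+1}=j$ and $B_{L+1}=(z,j]$. All the pieces $B_r$ are good and have at most $\lceil|B|/2\rceil$ indices.

Start from $(0,N]$, and in each round cut in this way every block with more than $m$ indices. There are at most $\ell$ rounds, and each cuts at most $N/m$ blocks. The final partition $\Pi$ consists of at most $3\ell DN/m$ good blocks of size at most $m$. Computing $b_n$ within the blocks of $\Pi$, we have
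$$M=\sum_{B\in\Pi}W_B+\sum_{B\in\Pi}\Big(\sum_{n\in B}b_n-W_B\Big)+\sum_{B\in\Pi}\sum_{n\in B}(\xi_n-b_n).\tag{10}$$
Steps 2–4 bound the three terms. In these steps, "norm" means the $L^v$ norm of the supremum over $f$.

*Step 2: the end values.* Before the first round, $\sum_BW_B=W_{(0,N]}$ has norm at most $2\lambda vD$ by Lemma 3.1. Consider one round, and let $\mathcal G$ be generated by the end values of the current partition. The round changes $\sum_BW_B$ by
$$\sum_{B\text{ cut}}\Big(\sum_rW_{B_r}-\mathrm E\Big[\sum_rW_{B_r}\,\Big|\,\mathcal G\Big]\Big).$$
Let $\psi$ be the projection onto $[-\lambda,\lambda]$, and put
$$Y_B=\sum_r\psi(W_{B_r}),\qquad e_B=\sum_r(|W_{B_r}|-\lambda)_+.$$
By Lemma 3.1, $\sum_Be_B$ has norm at most $\lambda vD$. So replacing $\sum_rW_{B_r}$ by $Y_B$ costs at most $2\lambda vD$. Given $\mathcal G$, the $Y_B$ are independent, $2N$-regular and bounded by $3\lambda D$.

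To bound their variances, we let $\mathcal H_n$, $b_n$ and $\rho_n$ refer to the block $B$ being cut, in this step only. Let
$$A_B=\sum_r\mathrm E[\psi(W_{B_r})\mid\mathcal H_{n_{r-1}}].$$
Orthogonality of martingale differences gives $\mathrm E[(Y_B-A_B)^2\mid\mathcal G]\le3D\lambda^2$. The terms of $A_B$ with $r<3\ell$ or $r=L+1$ total at most $4\ell\lambda$ in absolute value. Let $A_B'$ be the sum of the other terms.

For $3\ell\le r\le L$ and $n\in B_r$, inequality (9) and the goodness of $B$ give $\rho_n\le2^{2-r}N\le N^{-2}$. By the Markov property, $\mathrm E[W_{B_r}\mid\mathcal H_{n_{r-1}}]=\mathrm E[\sum_{n\in B_r}b_n\mid\mathcal H_{n_{r-1}}]$. Hence
$$|A_B'|\le3\lambda D,\qquad\mathrm E[|A_B'|\mid\mathcal G]\le\mathrm E\Big[e_B+\sum_{n\in B:\ \rho_n\le N^{-2}}|b_n|\ \Big|\ \mathcal G\Big].$$
By Lemmas 3.1 and 4.2, the quantity $\sigma^2=\sup_f\sum_B\operatorname{Var}(Y_B\mid\mathcal G)$ therefore satisfies
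$$\|\sigma^2\|_v\le C\lambda^2(D+\ell^2)\frac Nm+C\lambda^2vD^2\le CN\ell^{-5}+C\lambda^2vD^2.$$
Apply Lemma 4.4 given $\mathcal G$, with $H=Cv\ell$. It bounds the norm of the change by $C(\ell^{-2}\sqrt{vN}+\lambda\ell vD)$. Summing over the rounds, the first term of (10) has norm at most $C(\sqrt{vN}+vD\ell^8)$.

*Step 3: the drift of the bridges.* From now on, $\mathcal G$ is generated by the end values of $\Pi$. Given $\mathcal G$, the functions $Y_B=\sum_{n\in B}b_n$ are independent, $2m$-regular and bounded by $m$, with means $W_B$. For $B=(i,j]$ and $i\le n\le j$,
$$\mathrm E[Y_B\mid\mathcal H_n]=\sum_{i<n'\le n}b_{n'}+W_{(n,j]},\qquad\text{where }W_\emptyset=0.$$
Divide $B$ into $\kappa=\lceil\ell^5\rceil$ consecutive, possibly empty, runs of at most $|B|/\kappa+1$ indices. Let $B^{(a)}$ be the union of the runs $a,\dots,\kappa$. Observing this martingale at the ends of the runs and using Cauchy–Schwarz, we get
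$$\operatorname{Var}(Y_B\mid\mathcal G)\le\mathrm E\Big[3\Big(\frac{|B|}\kappa+1\Big)\sum_{n\in B}b_n^2+6\sum_{a\le\kappa}W_{B^{(a)}}^2\ \Big|\ \mathcal G\Big].$$
For each $a$, the nonempty blocks $B^{(a)}$ are disjoint and good. Also $x^2\le\lambda^2+2m(|x|-\lambda)_+$ whenever $|x|\le m$. By Lemmas 4.2 and 3.1, the quantity $\sigma^2=\sup_f\sum_B\operatorname{Var}(Y_B\mid\mathcal G)$ satisfies
$$\|\sigma^2\|_v\le C\ell^4\Big(\frac N\kappa+|\Pi|+mvD\Big)+C\kappa\big(\lambda^2|\Pi|+m\lambda vD\big)\le C\Big(\frac N\ell+vm^2\Big).$$
Here we used $|\Pi|\le3N\ell^{-18}$. By Lemma 4.4 with $H=Cv\ell$, the second term of (10) has norm at most $C(\sqrt{vN}+v\ell m)$.

*Step 4: the martingales of the bridges.* Condition on $\mathcal G$, and now let
$$Y_B(g)=\sum_{n\in B}\big(g(Z_{t_n})-\mathrm E[g(Z_{t_n})\mid\mathcal H_{n-1}]\big).$$
The third term of (10) is $\sum_BY_B(f)$. The $Y_B$ are independent, centred and linear in $g$. They are bounded by $2m$ when $|g|\le1$. If $Q$ is the average of the conditional laws of $Z_{t_1},\dots,Z_{t_N}$, orthogonality gives
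$$\sum_B\operatorname{Var}Y_B(g)\le N\|g\|_{L^2(Q)}^2.$$
For $0\le p\le J$, use (F1) to choose a net in $L^2(Q)$ of radius $\epsilon_p=2^{-2^p}$ and log-cardinality at most $Cv2^p$. Let $f_p$ be a point of this net nearest to $f$, and write
$$f=f_0+\sum_{p=1}^J(f_p-f_{p-1})+(f-f_J).$$
Apply Lemma 4.4 to each summand, with $\beta=2m$ and the following parameters:

- for $f_0$, we have $\sigma\le\sqrt N$ and $H=Cv$;
- for $f_p-f_{p-1}$, we have $\sigma\le2\epsilon_{p-1}\sqrt N$ and $H=Cv2^p$;
- for $f-f_J$, we have $\sigma\le1$ and $H=Cv\ell$.

Since $\sum_p\epsilon_{p-1}2^{p/2}\le C$ and $\sum_{p\le J}2^p\le4\ell$, the total is at most $C(\sqrt{vN}+v\ell m)$. This proves (3).

The last assertion of the theorem follows from Markov's inequality, $\mathrm P(\Phi_N>e\|\Phi_N\|_v)\le e^{-v}\le\delta$. □

### 4.3 Proof of Theorem 3.3

(i) By right continuity, the supremum over rational $\theta$ equals the supremum over real $\theta$. Let $k$ attain the maximum in (1), and evaluate $M$ at the random threshold $\theta=Z_{t_k}$. The terms with $n>k$ have mean zero.

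For $n\le k$, put $u=t_k-t_n$, and let $Z'$ be an independent copy of $Z$. The $n$-th term has mean
$$\mathrm P(Z_{t_n}\le Z_{t_k})-\mathrm P(Z_{t_{n-1}}+Z'_{\Delta_n}\le Z_{t_k}).$$
The first probability is $3/4$ if $n<k$ and $1$ if $n=k$. The variable $Z_{t_k}-Z_{t_{n-1}}-Z'_{\Delta_n}$ is Cauchy with centre $u$ and scale $u+2\Delta_n$. So the mean is at least
$$\frac14-\frac1\pi\arctan\frac u{u+2\Delta_n}=\frac1\pi\arctan\frac{\Delta_n}{u+\Delta_n}\ge\frac14\cdot\frac{\Delta_n}{t_k-t_{n-1}}.\tag{11}$$
Summing over $n$ gives $\mathrm EM^*\ge D/4$.

(ii) Divide $\mathbb R/\mathbb Z$ into $2d$ equal arcs. Let $\mathcal F$ consist of the periodic indicators of all unions formed from the first $d$ arcs, and let $Z=a\Gamma$. As $a\to\infty$, each increment modulo $1$ tends to the uniform law in total variation. So $\mathrm E\Phi_N$ tends to its value for an i.i.d. uniform sample.

That value is at least $\frac d{2N}\mathrm E|X-\mathrm EX|$, where $X$ is binomial with parameters $N$ and $1/(2d)$. The variance of $X$ is at least $N/(4d)\ge1/4$, so its fourth central moment is at most $7(\operatorname{Var}X)^2$. Hölder's inequality gives $\mathrm E|X-\mathrm EX|\ge c\sqrt{N/d}$, which proves the claim for large $a$.

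(iii) Divide each of the first $d$ unit intervals into $L$ gaps, of lengths $2^{-1},\dots,2^{-(L-1)}$ followed by a last one of length $2^{-(L-1)}$. Then append $N-dL$ unit gaps. In (1), the unit interval containing $t_k$ contributes at most $L$. The earlier ones contribute at most $\log(2N)$, since they end at least $1/2$ before $t_k$. If $t_k\in\{1,\dots,d\}$, its own unit interval contributes at least $L/2$. Thus $L/2\le D\le2L$.

Take $Z_t=(t,\Gamma_t+t)$ and
$$f_\theta(t,y)=\mathbf 1\{0<t\le d,\ y\le\theta_{\lceil t\rceil}\},\qquad\theta\in\mathbb Q^d.$$
This class has VC dimension $d$. As in (i), we may evaluate $M$ at $\theta_i=\Gamma_i+i$. Applying (11) in each of the first $d$ unit intervals gives $\mathrm EM^*\ge dL/8\ge dD/16$. □

## 5 Conclusion

Along a Lévy path, the ordinary VC dimension controls the gap between empirical and conditional risks, whatever the generating triplet. In the worst case over processes, the cost of dependence is set by the sampling times. Uniform convergence holds exactly when their depth is $o(N)$, and for fixed $d$ the i.i.d. rate persists until the depth is about $\sqrt N$.

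Two refinements remain open. We have not optimized the exponent $20$ in (3), and we do not know whether any logarithm is needed there. Also, the factor $d$ in the second term is attained by some sampling times, but we have not determined its exact form for every choice of times.
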